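\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\B}{{\mathbb{B}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\I}{{\mathbb{I}}}
\newcommand{\Pro}{{\mathbb{P}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Nor}{{\mathcal{N}}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the minimax rates for linear regression
with additive measurement errors over $\ell_q$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the minimax lower bound of Li and Wu on the $\ell_p$-loss in weakly sparse regression with noisy covariates from one Gaussian moment and Markov's inequality, without packings, metric entropy or information theory. The bound is proved under scaling conditions that are missing from its original statement and cannot be dropped. We also give a short proof of the matching upper bound on the $\ell_2$-loss.
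\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the errors-in-variables model
\begin{equation}\label{eq-model}
y=X\beta^*+e,\qquad Z=X+W,
\end{equation}
in which a vector $\beta^*\in\R^n$ is to be estimated from the responses $y\in\R^m$ and a noisy copy $Z$ of the design $X\in\R^{m\times n}$. The design itself is not observed, and $n$ may be much larger than $m$.

The case $W=0$ is well understood. Raskutti, Wainwright and Yu found the minimax rates over $\ell_q$-balls \citep{raskutti2011}. Their lower bound combines Fano's inequality and the method of \citet{yang1999} with entropy estimates for $\ell_q$-balls and $q$-convex hulls. Ye and Zhang bounded the minimax risk and the quantiles of the loss from below for all designs \citep{ye2010}. For exactly sparse vectors, Duchi and Wainwright later replaced the packing construction of \citet{candes2013} by a distance-based Fano inequality \citep[Corollary 4]{duchi2013}. Theirs is the simplest argument for general designs that we know. Besides that inequality, it needs a bound on mutual information and a count of the sparse vectors in a Hamming ball.

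For noisy covariates, Loh and Wainwright proposed a corrected least squares estimator and proved it optimal under exact sparsity \citep{loh2012high,loh2012corrupted}; see also \citet{belloni2017}. Then Li and Wu treated unit vectors in an $\ell_q$-ball, $0\le q\le1$ \citep{li2019}. Their main theorem is a lower bound of order $R_q(\log n/m)^{(p-q)/2}$ on the $\ell_p$-loss, which they match for $p=2$. Their proof follows \citet{raskutti2011} and imports both entropy estimates.

In this note, we prove the lower bound directly. We hide one signed spike in each of several disjoint blocks of coordinates. Even when all the other spikes are revealed, a given spike is unlikely to be found, and so by Markov's inequality many spikes are missed. Since only one spike varies at a time, only single columns of $Z$ enter the calculation. Nothing has to be packed, covered or counted, and the same argument serves all $p\ge1$ and $q\in[0,1]$. One qualification is needed. The theorem of \citet{li2019} is printed with no restriction on $(m,n,R_q)$, and in that generality it is false. We state the missing conditions in Assumption \ref{asup-scale} and show in Remark \ref{rem-need} that none of them can be deleted.

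The ingredients are classical, and our contribution is to combine them. The independent block prior is described by \citet{johnstone2019}, and its signed form is used for regression by \citet{ghosh2025}. Treating one component at a time is the idea of \citet{assouad1983}. Spending one coordinate to stay on the sphere is familiar from sparse principal component analysis \citep{vu2012}. Lemma \ref{lem-gauss} is a Gaussian instance of known bounds on testing errors by moments of likelihood ratios; see \citet{guntuboyina2011} and \citet{venkataramanan2018}, who apply such bounds to packing sets.

\section{Problem setup}

We work in the setting of \citet{li2019}. The entries of $X$, $W$ and $e$ in \eqref{eq-model} are independent centered Gaussian variables, with variances $\sigma_x^2$, $\sigma_w^2$ and $\sigma_e^2$, respectively. To avoid degenerate cases, let $n\ge3$, $\sigma_x>0$ and $\sigma_w+\sigma_e>0$. Put
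\begin{equation*}
\sigma_z^2:=\sigma_x^2+\sigma_w^2,\qquad
\sigma^2:=\frac{\sigma_z^2(\sigma_x^2\sigma_w^2+\sigma_z^2\sigma_e^2)}{\sigma_x^4}.
\end{equation*}
We write $Z_{\cdot j}$ for the $j$th column of $Z$ and $u_1,\dots,u_n$ for the standard basis of $\R^n$.

Fix $q\in[0,1]$. With the convention $0^0=0$, the $\ell_q$-ball and the parameter set are
\begin{equation*}
\B_q(R_q):=\Big\{\beta\in\R^n:\sum_{j=1}^n|\beta_j|^q\le R_q\Big\},\qquad
\Theta:=\{\beta\in\B_q(R_q):\|\beta\|_2=1\}.
\end{equation*}
Here $R_q\ge1$, since otherwise $\Theta$ is empty, and $R_0$ is an integer. An estimator is any measurable function $\hat\beta$ of $(Z,y)$, and its $\ell_p$-loss is $\|\hat\beta-\beta^*\|_p^p$. The upper bound involves the surrogates of \citet{loh2012high},
\begin{equation*}
\hat\Gamma:=\frac{Z^\top Z}{m}-\sigma_w^2\I_n,\qquad \hat\Upsilon:=\frac{Z^\top y}{m}.
\end{equation*}

The two conditions on the design are those of \citet{li2019}. The first is used only for the lower bound, and the second only for the upper bound.

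\begin{Assumption}[Column normalization]\label{asup-col}
For some $\kappa_c\in(0,\infty)$, every column of $Z$ satisfies $\|Z_{\cdot j}\|_2\le\kappa_c\sqrt m$.
\end{Assumption}

\begin{Assumption}[Restricted eigenvalue condition]\label{asup-re}
For some $\kappa_l>0$ and $\tau_l=\tau_l(R_q,m,n)\ge0$, the inequality $\beta^\top\hat\Gamma\beta\ge\kappa_l\|\beta\|_2^2-\tau_l$ holds on $\B_q(2R_q)$.
\end{Assumption}

To describe the range of the lower bound, define the noise threshold and the effective sparsity by
\begin{equation*}
\lambda:=\frac{\sigma}{\kappa_c}\sqrt{\frac{\log n}{m}},\qquad s:=R_q\lambda^{-q}.
\end{equation*}
In this notation the rate to be proved is $R_q\lambda^{p-q}=s\lambda^p$.

\begin{Assumption}[Scaling]\label{asup-scale}
For some constant $\gamma\in(0,1)$, however small,
\begin{equation*}
\text{\rm(a)}\ \ R_q\ge1+\gamma,\qquad
\text{\rm(b)}\ \ s\lambda^2\le\frac1\gamma,\qquad
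\text{\rm(c)}\ \ s\le\frac{n^{1-\gamma}}{\gamma}.
\end{equation*}
\end{Assumption}

Condition (a) keeps $\Theta$ from collapsing to the points $\pm u_j$. Condition (b) says that the claimed $\ell_2$-rate is bounded, as it must be on the unit sphere. Both have counterparts in \citet[Theorem 3]{belloni2017}. Condition (c) says that the problem is sparse. For fixed $\sigma/\kappa_c$, it follows from the standing hypothesis (6) in the preprint version of \citet{raskutti2011}, the work from which \citet{li2019} take their entropy estimates.

\section{Main results}

Write $\Pro_\beta$ for the conditional law of $y$ given $Z$ when the parameter is $\beta$. On the unit sphere, this is the law of an ordinary linear model with design $Z$. The computation is standard, and it also underlies the divergence formula of \citet{li2019}.

\begin{Lemma}\label{lem-cond}
Let $\tilde y:=(\sigma_z^2/\sigma_x^2)\,y$. If $\|\beta\|_2=1$, then $\tilde y\sim\Nor(Z\beta,\sigma^2\I_m)$ under $\Pro_\beta$.
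\end{Lemma}
\begin{proof}
Let $a:=\sigma_x^2/\sigma_z^2$. The Gaussian matrix $X-aZ$ is uncorrelated with $Z$, hence independent of it, and its entries are independent with variance $a\sigma_w^2$. Thus $\tilde y-Z\beta=\{(X-aZ)\beta+e\}/a$ is independent of $Z$ and has independent centered Gaussian entries of variance $(a\sigma_w^2+\sigma_e^2)/a^2=\sigma^2$.
\end{proof}

The next lemma says that one cannot tell which of $D$ small shifts was applied to a Gaussian vector, whatever the angles between the shifts.

\begin{Lemma}\label{lem-gauss}
For $i=1,\dots,D$, let $Q_i=\Nor(\mu+\mu_i,\sigma^2\I_m)$, where $\|\mu_i\|_2^2\le\frac1{18}\sigma^2\log D$. Then any disjoint Borel sets $A_1,\dots,A_D\subset\R^m$ satisfy
\begin{equation*}
\frac1D\sum_{i=1}^DQ_i(A_i)\le D^{-2/3}.
\end{equation*}
\end{Lemma}
\begin{proof}
Let $L_i$ be the density of $Q_i$ with respect to $Q=\Nor(\mu,\sigma^2\I_m)$, and let $r_i:=\|\mu_i\|_2/\sigma$. Under $Q$ we have $\log L_i\sim\Nor(-r_i^2/2,r_i^2)$, so that $\E_QL_i^4=\exp(6r_i^2)\le D^{1/3}$. By disjointness and Jensen's inequality,
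\begin{equation*}
\sum_iQ_i(A_i)=\E_Q\sum_iL_i\mathbf 1_{A_i}\le\E_Q\max_iL_i
\le\Big(\sum_i\E_QL_i^4\Big)^{1/4}\le D^{1/3}.\qedhere
\end{equation*}
\end{proof}

\begin{Theorem}[Lower bound on $\ell_p$-loss]\label{thm-1}
Let $p\in[1,\infty)$, and let Assumptions \ref{asup-col} and \ref{asup-scale} hold. There is a constant $c>0$, depending only on $q$, $p$ and $\gamma$, with the following property. For every estimator $\hat\beta$ there is a $\beta^*\in\Theta$ such that, with $\Pro_{\beta^*}$-probability at least $1/2$,
\begin{equation}\label{eq-lower}
\|\hat\beta-\beta^*\|_p^p\ge c\,s\lambda^p
=c\left[\frac{\sigma_z^2(\sigma_x^2\sigma_w^2+\sigma_z^2\sigma_e^2)}{\sigma_x^4\kappa_c^2}\right]^{\frac{p-q}{2}}
R_q\left(\frac{\log n}{m}\right)^{\frac{p-q}{2}}.
\end{equation}
\end{Theorem}
\begin{proof}
We use $k$ spikes of height $h>0$, where $1\le k\le n-1$. Put $d:=\lfloor(n-1)/k\rfloor$ and $D:=2d$, and suppose that
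\begin{equation}\label{eq-kh}
kh^2\le1,\qquad kh^q\le R_q-1,\qquad m\kappa_c^2h^2\le\tfrac1{18}\sigma^2\log D.
\end{equation}
Take disjoint blocks $J_1,\dots,J_k\subset\{1,\dots,n-1\}$ of size $d$. Independently for each $b$, draw $\theta^b$ uniformly from the $D$-element set $S_b:=\{\pm hu_j:j\in J_b\}$, and let
\begin{equation*}
\beta^*:=\theta^1+\dots+\theta^k+\sqrt{1-kh^2}\,u_n.
\end{equation*}
The first two conditions in \eqref{eq-kh} give $\beta^*\in\Theta$.

For $\theta\in S_b$, let $A_\theta$ be the set of values of $\tilde y$ for which $|\hat\beta_j-\theta_j|<h/2$ for all $j\in J_b$. These $D$ sets are disjoint, because two elements of $S_b$ differ by at least $h$ in some coordinate. Say that the $b$th spike is \emph{found} if $\tilde y\in A_{\theta^b}$. Condition on all the other spikes. By Lemma \ref{lem-cond}, when $\theta^b=\theta$ we have $\tilde y\sim\Nor(\mu+Z\theta,\sigma^2\I_m)$, where $\mu$ does not depend on $\theta$. Assumption \ref{asup-col} gives $\|Z\theta\|_2^2\le m\kappa_c^2h^2$. So by Lemma \ref{lem-gauss}, each spike is found with probability at most $D^{-2/3}$.

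By Markov's inequality, the probability that at least $4k/5$ spikes are found is at most $\frac54D^{-2/3}$. Each block whose spike is not found contributes at least $(h/2)^p$ to the loss. Hence the inequality
\begin{equation}\label{eq-core}
\Pro_{\beta^*}\left(\|\hat\beta-\beta^*\|_p^p\ge\frac k5\Big(\frac h2\Big)^p\right)\ge1-\frac54D^{-2/3}
\end{equation}
holds on average over $\beta^*$, and therefore for some $\beta^*\in\Theta$. Its right-hand side exceeds $1/2$ when $D\ge4$, since $(5/2)^3<4^2$.

Now choose
\begin{equation*}
k:=\lceil\gamma s/4\rceil,\qquad h:=\alpha\lambda,\qquad
\alpha:=\begin{cases}(\gamma^2/5)^{1/q},&q>0,\\ \gamma/5,&q=0,\end{cases}
\end{equation*}
so that $\alpha\le\gamma/5$ in both cases. Then \eqref{eq-core} yields \eqref{eq-lower} with $c=\frac{\gamma}{20}(\alpha/2)^p$, once we have checked that $D\ge4$ and that \eqref{eq-kh} holds.

By (c), $k\le\lceil n^{1-\gamma}/4\rceil\le\min\{n^{1-\gamma},(n-1)/2\}$. Thus $D\ge4$ and $D\ge d+1\ge n/k\ge n^\gamma$. It follows that $m\kappa_c^2h^2=\alpha^2\sigma^2\log n\le\frac1{18}\sigma^2\log D$.

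Next, $s\ge\gamma$. This is clear if $\lambda\le1$, and otherwise (b) gives $1/s\le\lambda^q\le\lambda^{2-q}\le s\lambda^2\le1/\gamma$. Hence $k\le2s/\gamma$, and (b) gives $kh^2\le2\alpha^2/\gamma^2\le1$.

Finally, if $q>0$, then $kh^q\le2\gamma R_q/5\le\gamma R_q/(1+\gamma)\le R_q-1$ by (a). If $q=0$, then $R_0\ge2$ by (a), and $k\le\lceil R_0/4\rceil\le R_0-1$.
\end{proof}

Since $D\ge n^\gamma$, the proof shows that \eqref{eq-lower} also holds with probability at least $1-\frac54n^{-2\gamma/3}$, with the same constant $c$.

We turn to the upper bound, for the estimator considered by \citet{li2019},
\begin{equation}\label{eq-est}
\hat\beta\in\argmin_{\beta\in\Theta}\Big\{\frac12\beta^\top\hat\Gamma\beta-\hat\Upsilon^\top\beta\Big\}.
\end{equation}
We start from the same basic inequality as they do. The two lemmas that they quote are replaced by a scalar inequality and the chi-square bound
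\begin{equation}\label{eq-chi}
\Pro\big(|\chi_m^2/m-1|\ge\delta\big)\le2\exp(-m\delta^2/8),\qquad0<\delta<1;
\end{equation}
see \citet[Example 2.11]{wainwright2019}. No scaling condition is required.

\begin{Theorem}[Upper bound on $\ell_2$-loss]\label{thm-2}
For each $\beta^*\in\Theta$ there is an event, of probability at least $1-4/n$ under the joint law of $(Z,y)$, on which the following holds. If Assumption \ref{asup-re} is satisfied with $\tau_l\le c_1R_q(\log n/m)^{1-q/2}$, then the estimator \eqref{eq-est} obeys
\begin{equation*}
\|\hat\beta-\beta^*\|_2^2\le C\left[\frac{\sigma_z^{2-q}(\sigma_w+\sigma_e)^{2-q}+\kappa_l^{1-q}}{\kappa_l^{2-q}}\right]R_q\left(\frac{\log n}{m}\right)^{1-q/2},
\end{equation*}
where $C=\max\{1024,8c_1\}$.
\end{Theorem}
\begin{proof}
Let $\Delta:=\hat\beta-\beta^*$, so that $\Delta\in\B_q(2R_q)$ and $\|\Delta\|_2\le2$. The vector $v:=y-Z\beta^*=e-W\beta^*$ has independent $\Nor(0,\nu^2)$ entries, where $\nu^2:=\sigma_w^2+\sigma_e^2$. Put $\delta:=4\sqrt{\log n/m}$ and $t:=4\sigma_z\nu\delta/\kappa_l$. It is enough to prove that
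\begin{equation}\label{eq-goal}
\|\Delta\|_2^2\le4R_qt^{2-q}+8\tau_l/\kappa_l.
\end{equation}

Suppose first that $\delta<1$, and let $\xi:=\hat\Upsilon-\hat\Gamma\beta^*=Z^\top v/m+\sigma_w^2\beta^*$. For fixed $j$, the pairs $(Z_{ij}/\sigma_z,v_i/\nu)$ are independent and jointly Gaussian, with unit variances and correlation $\rho=-\sigma_w^2\beta_j^*/(\sigma_z\nu)$. The identity $4xx'=(x+x')^2-(x-x')^2$ gives
\begin{equation*}
\frac{\xi_j}{\sigma_z\nu}=\frac{1+\rho}2\Big(\frac{V_+}m-1\Big)-\frac{1-\rho}2\Big(\frac{V_-}m-1\Big),\qquad V_\pm\sim\chi_m^2.
\end{equation*}
By \eqref{eq-chi} and a union bound, $\|\xi\|_\infty\le\sigma_z\nu\delta=\kappa_lt/4$ with probability at least $1-4/n$. Comparing the objective in \eqref{eq-est} at $\hat\beta$ and $\beta^*$ gives $\Delta^\top\hat\Gamma\Delta\le2\langle\Delta,\xi\rangle$. Moreover $t|x|\le x^2+t^{2-q}|x|^q$ for every real $x$, as one sees by comparing $|x|$ with $t$. Therefore
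\begin{equation*}
\|\Delta\|_2^2-\frac{\tau_l}{\kappa_l}\le\frac t2\|\Delta\|_1\le\frac12\|\Delta\|_2^2+R_qt^{2-q},
\end{equation*}
which implies \eqref{eq-goal}.

It remains to treat very small samples, $m\le16\log n$. Markov's inequality gives $\Pro(\chi_m^2>32\log n)\le n^{-8}\,\E\exp(\chi_m^2/4)=2^{m/2}n^{-8}\le1/n$ and $\Pro(\chi_m^2>2m)\le1/2$. The columns of $Z$ are independent, so with probability at least $1-1/n-2^{-n}\ge1-4/n$,
\begin{equation*}
\|v\|_2^2\le32\nu^2\log n\qquad\text{and}\qquad\min_j\|Z_{\cdot j}\|_2^2\le2m\sigma_z^2.
\end{equation*}
Assumption \ref{asup-re}, applied to the vectors $u_j$, then gives $\kappa_l\le\tau_l+2\sigma_z^2$. If $\kappa_l\le2\tau_l$, then \eqref{eq-goal} follows from $\|\Delta\|_2\le2$. Otherwise $\kappa_l\le4\sigma_z^2$. On the unit sphere the objective in \eqref{eq-est} differs from $\|y-Z\beta\|_2^2/(2m)$ by a constant. Hence $\|v-Z\Delta\|_2\le\|v\|_2$, and
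\begin{equation*}
\|\Delta\|_2^2-\frac{\tau_l}{\kappa_l}\le\frac{\|Z\Delta\|_2^2}{m\kappa_l}\le\frac{4\|v\|_2^2}{m\kappa_l}\le\frac{\kappa_lt^2}{2\sigma_z^2}\le2t^2.
\end{equation*}
The left-hand side is also at most $4$, and $\min\{4,2t^2\}\le4t^{2-q}\le4R_qt^{2-q}$. This proves \eqref{eq-goal}.
\end{proof}

\begin{Remark}\label{rem-need}
Theorem \ref{thm-1} becomes false if any one part of Assumption \ref{asup-scale} is deleted, and so its constant must depend on $\gamma$. In each example below $p=2$, $q=0$, and the other two parts hold with $\gamma=1/2$.

{\rm(a)} Let $R_0=1$, fix a matrix $Z$ whose $2n$ signed columns are distinct, and let $\sigma\to0$. The signed column nearest to $\tilde y$ identifies $\beta^*$ with probability tending to $1$. The loss is then zero, whereas the bound in \eqref{eq-lower} is positive.

{\rm(b)} The estimator $\hat\beta=0$ has loss $1$, so \eqref{eq-lower} forces $s\lambda^2\le1/c$. This fails when $R_0=2$ and $\sigma\to\infty$.

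{\rm(c)} Let $R_0=m=n$, $Z=\sqrt n\,\I_n$, $\kappa_c=1$ and $\sigma^2=1/\log n$. Then $s\lambda^2=1$, while the estimator $\tilde y/\sqrt n$ has expected loss $1/\log n\to0$.
\end{Remark}

\begin{Remark}
{\rm(i)} For $p=2$, with the variances and the constants $\kappa_c,\kappa_l,c_1,\gamma$ held fixed, the bounds in Theorems \ref{thm-1} and \ref{thm-2} are both of order $R_q(\log n/m)^{1-q/2}$.

{\rm(ii)} The proof in \citet{li2019} packs the whole ball $\B_q(R_q)$, although the parameter set and the divergence formula there are restricted to unit vectors. Some of its exponents are also undefined when $q=0$ or $p=q=1$. The spikes above give unit vectors by construction, and both endpoint cases are included.

{\rm(iii)} Inequality \eqref{eq-core} needs only Assumption \ref{asup-col} and \eqref{eq-kh}, so it remains useful when (b) or (c) fails. For $q=0$ and $2\le R_0\le n$, take $k=\lceil R_0/4\rceil$ and the largest $h$ allowed by \eqref{eq-kh}. Then $D\ge\max\{4,n/R_0\}$, and with probability at least $1/2$ the $\ell_2$-loss is at least a universal constant times
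\begin{equation*}
\min\left\{1,\ \frac{\sigma^2R_0\,\big(1+\log(n/R_0)\big)}{\kappa_c^2\,m}\right\}.
\end{equation*}
This recovers the $R_0\log(n/R_0)/m$ scaling of \citet{loh2012corrupted}.
\end{Remark}

\section{Conclusion}

The minimax lower bound over $\ell_q$-balls comes down to the difficulty of locating a single spike, and the geometry of the ball enters only through the number and height of the spikes. Isotropy is used in the lower bound to make the conditional variance of $y$ constant on the sphere. For general covariances this variance changes with the position of the spikes, and an extension would need a version of Lemma \ref{lem-gauss} for unequal variances.

\end{document}
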